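# Limits of Fast RobustSTL: Worst-Case Trend Instability and Lower Bounds for Generalized ADMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast RobustSTL estimates the trend of a seasonal series by fitting its seasonal differences in $\ell_1$, with $\ell_1$ penalties of weights $\lambda_1$ and $\lambda_2$ on the first and second differences. Its solver is a generalized ADMM (GADMM), whose objective gap after $k$ iterations is $O(N/k)$ on normalized series of length $N$. We show that this guarantee is nearly tight on the trend problem itself.

Fix any period $T\ge5$ and any weights $0\le\lambda_1\le T-4$ and $\lambda_2>0$. We construct two normalized series that differ in two observations by $2^{-\Omega(N)}$, yet whose optimal trends are a constant apart. We deduce that, for every $k$ up to $2^{\Omega(N)}$, GADMM has worst-case gap $\Omega(N/(k\log k))$ and worst-case mean trend error $\Omega(1/\log k)$. These bounds hold for every fixed preconditioner, including those of exact ADMM and PDHG, and for every data-independent schedule of averaging, restarts and nondecreasing step sizes. For $k$ up to $2^{\Omega(\sqrt N)}$ they also hold for the best constant step size in hindsight. In contrast, if $\lambda_2=0$ and $\lambda_1>0$ is rational, a schedule of the same kind reaches accuracy $\epsilon$ in $O(N\log(N/\epsilon))$ iterations.

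## CCS CONCEPTS

• **Mathematics of computing** → Time series analysis; Convex optimization.

## KEYWORDS

seasonal-trend decomposition; generalized ADMM; lower bounds; sensitivity

## 1 INTRODUCTION

Monitoring and forecasting systems often begin by separating a time series into trend, seasonality and remainder. The separation has to tolerate outliers and level shifts, and it has to be cheap. RobustSTL [18] addresses the first requirement with a trend estimator made of three $\ell_1$ terms. Wen, Zhang, Li and Sun [19] address the second in Fast RobustSTL. They solve the trend problem by GADMM with a circulant preconditioner, and they prove an $O(1/k)$ rate for the averaged iterate.

One would expect that rate to be pessimistic. The problem is a linear program, and restarted splitting methods converge linearly on linear programs [1]. Moreover, for a fixed period and fixed weights, its matrix consists of three banded Toeplitz blocks and has a condition number bounded independently of $N$. Only the data vary.

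In this paper, we show that the rate cannot be improved by more than a logarithmic factor for exponentially many iterations. This holds in the worst case for every fixed $T\ge5$, $0\le\lambda_1\le T-4$ and $\lambda_2>0$. It covers any fixed preconditioner and any data-independent schedule of averaging, restarts and nondecreasing step sizes (Theorem 4.3). The trend converges far more slowly than the objective: on long enough series, mean error $\epsilon$ requires $2^{\Omega(1/\epsilon)}$ iterations.

The cause lies in the estimator. On suitable data, its optimality conditions carry two trend values from one period to the next and repeatedly extrapolate the line through them. Each round more than doubles their difference, so a perturbation of two observations is amplified by $2^{\Omega(N)}$ (Theorem 3.3). However, $k$ steps of GADMM amplify a perturbation by only $O(k)$. The same argument limits every solver that is Lipschitz in the data (Theorem 4.2). The second-difference penalty is essential, since without it restarted GADMM converges quickly for rational $\lambda_1>0$ (Theorem 4.4).

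Section 2 reviews earlier work. Section 3 builds the hard series, and Section 4 derives the iteration bounds. Section 5 discusses their scope and Section 6 concludes.

## 2 RELATED WORK

The trend estimator comes from RobustSTL [18] and the solver from Fast RobustSTL [19]. Circulant majorants were also used for imaging problems by Ryu, Ko and Won [16]. The upper bounds for these methods follow the primal-dual analysis of Chambolle and Pock [4]. Later decomposition methods such as OneShotSTL [11] obtain further speed by changing the model. We know of no earlier iteration lower bound for the RobustSTL trend problem.

The closest lower bounds are the $\Omega(1/k)$ bounds of Ouyang and Xu [14] for bilinear saddle-point problems and of Li and Lin [13] for splitting schemes, the latter based on [20]. Chen et al. [5] recently gave a lower bound for the KKT residual of ADMM. In all of these results the hard objective or matrix is designed for the proof, so none applies to a prescribed estimator.

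For linear programs, the speed of restarted methods is governed by sharpness and circuit imbalance [1, 7]. It is polynomial for totally unimodular programs with small integer data [12]. Exponential circuit imbalance is known for several structured matrices [2, 3]. Imbalance alone does not give a lower bound for a fixed objective, because the bad circuit may never be active at an optimum. Our main task is to make one active by choosing only the data.

We use several known ideas. ADMM is nonexpansive in a suitable seminorm [10]. Perturbations accumulate at most linearly along nonexpansive iterations [9]. Chen, Jin and Yu [6] used stability to bound convergence rates from below in a statistical setting. Theorem 4.4 uses the standard restart argument for sharp functions [15]. Table 1 compares the settings of the lower bounds.

**Table 1: Lower bounds of order $1/k$, up to logarithms**

| Result | Chosen by the adversary | Dimension needed | Methods covered |
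|---|---|---|---|
| Ouyang and Xu [14] | matrix and objective | $\Omega(k)$ | first-order oracle methods |
| Li and Lin [13] | objective | $\Omega(k)$ | proximal splitting schemes |
| This paper | data only | $O(\log k)$ | all $O(k)$-Lipschitz solvers |

## 3 PROPOSED CONSTRUCTION

### 3.1 Model Overview

Let $y\in\mathbb R^N$ be the input of the trend step, that is, the series after denoising. Let $T$ be its longest period. Write
$$\nabla\tau_t=\tau_t-\tau_{t-1},\qquad \nabla_T\tau_t=\tau_t-\tau_{t-T},\qquad \Delta\tau_t=\tau_{t+1}-2\tau_t+\tau_{t-1}.$$
With $g=\nabla_Ty$, the trend problem [19, Eq. (4)] is to minimize
$$F_y(\tau)=\sum_{t=T+1}^N|\nabla_T\tau_t-g_t|+\lambda_1\sum_{t=2}^N|\nabla\tau_t|+\lambda_2\sum_{t=2}^{N-1}|\Delta\tau_t|. \tag{1}$$

Let $\operatorname{gap}_y(\tau)=F_y(\tau)-\min F_y$. Let $\operatorname{dist}_p(\tau,y)$ be the $\ell_p$ distance from $\tau$ to the set of all minimizers. Both quantities are unchanged when a constant is added to $\tau$. A series is *normalized* if $\|g\|_\infty\le1$ and some minimizer has $\|\nabla\tau\|_\infty\le1$.

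Except in Theorem 4.4, we assume
$$T\ge5,\qquad 0\le\lambda_1\le T-4,\qquad \lambda_2>0. \tag{2}$$
The letters $c$ and $C$ denote positive constants that depend only on $T,\lambda_1,\lambda_2$. Logarithms are to base 2. Put
$$\gamma=\frac{2(T-2)}{T-4}\in(2,6].$$

All our lower bounds follow from one construction, which places $K$ independent amplifiers of gain $\gamma^n$ in a series.

**Proposition 3.1.** *There are constants $c_0>0$ and $C_0\ge1$ with the following property. Let $n,K\ge1$ and $N\ge C_0nK$. Then there are times $t_1,\dots,t_K$, pairwise more than 2 apart, and for each $S\subseteq\{1,\dots,K\}$ a series $y^S$ with a minimizer $\tau^S$. With $\ell_j(\tau)=\tau_{t_j+1}-\tau_{t_j-1}$, they satisfy:*

*(a) $y^S-y^\emptyset$ has $2|S|$ nonzero entries, each equal to $\pm\gamma^{-n}$.*

*(b) $\ell_j(\tau^S-\tau^\emptyset)=2\cdot\mathbf 1[j\in S]$, and $\|\tau^S-\tau^\emptyset\|_1\le C_0|S|$.*

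*(c) $\operatorname{gap}_{y^S}(\tau)\ge c_0\gamma^{-n}\sum_j|\ell_j(\tau-\tau^S)|$ for every $\tau$.*

*(d) $\|\nabla_Ty^S\|_\infty\le C_0$ and $\|\nabla\tau^S\|_\infty\le C_0$.*

*If the bounds in (d) are relaxed to $C_0n$, then $y^\emptyset$ can be taken to be integer valued.*

The proof occupies Sections 3.2 to 3.5. We design a dual solution first and choose the data last.

### 3.2 Optimality by Dual Certificates

We call a residue class modulo $T$ a *column*, and the pair $(t-T,t)$ the *edge* $t$. Put $\bar m=1-\lambda_1/T\in(0,1]$. A *certificate* is a pair of sequences $m,q$ on $\mathbb Z$ such that $m-\bar m$ and $q$ have finite support and
$$m_{t+T}=m_t+\Delta q_t,\qquad 0\le m_t\le2,\qquad |q_t|\le\lambda_2. \tag{3}$$
We call $m_t$ the *mass* of edge $t$. The edge is *tied* if $0<m_t<2$.

**Lemma 3.2.** *Let $(m,q)$ be a certificate with $m-\bar m$ and $q$ supported in $[T+1,N-T]$. Suppose that $\tau^*$ and its residual $e^*=\nabla_T\tau^*-g$ satisfy the following conditions.*

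1. *$e^*_t=0$ on tied edges, and $(m_t-1)e^*_t\ge0$ on all edges.*
2. *$q_t\Delta\tau^*_t=\lambda_2|\Delta\tau^*_t|$ for all $t$.*
3. *$\nabla\tau^*$ is nonnegative and supported in $[T+1,N-T]$.*

*Then $\tau^*$ is a minimizer, and every $\xi\in\mathbb R^N$ satisfies*
$$\operatorname{gap}_y(\tau^*+\xi)\ge\sum_{t=T+1}^N\min(m_t,2-m_t)|\nabla_T\xi_t|+\sum_{t=2}^{N-1}(\lambda_2-|q_t|)|\Delta\xi_t|. \tag{4}$$

*Proof.* Put $a_t=m_t-1$ and
$$p_t=\frac{\lambda_1}{T}\,\#\{s\in[T+1,N]:t\le s<t+T\}.$$
Then $0\le p_t\le\lambda_1$, and $p_t=\lambda_1$ on $[T+1,N-T]$.

Summation by parts and (3) give $\sum(m_t-\bar m)\nabla_T\tau_t+\sum q_t\Delta\tau_t=0$ for every $\tau$. Also $\sum p_t\nabla\tau_t=(\lambda_1/T)\sum\nabla_T\tau_t$. Hence
$$\sum a_t\nabla_T\tau_t+\sum p_t\nabla\tau_t+\sum q_t\Delta\tau_t=0.$$
Subtracting this from (1), and writing $e=\nabla_T\tau-g$, we obtain
$$F_y(\tau)+\sum a_tg_t=\sum(|e_t|-a_te_t)+\sum(\lambda_1|\nabla\tau_t|-p_t\nabla\tau_t)+\sum(\lambda_2|\Delta\tau_t|-q_t\Delta\tau_t).$$
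Every summand on the right is nonnegative and vanishes at $\tau^*$. So $\tau^*$ is a minimizer and the right side equals the gap.

Now take $\tau=\tau^*+\xi$. On tied edges $e_t=\nabla_T\xi_t$, and where $|q_t|<\lambda_2$ we have $\Delta\tau_t=\Delta\xi_t$. Since $1-|a_t|=\min(m_t,2-m_t)$, this gives (4). ∎

Thus the difference of two minimizers is constant along tied edges, and it has zero second difference wherever $|q_t|<\lambda_2$.

### 3.3 Background Certificate by Slow Ramps

We first create a long interval with very few such constraints. By (2) we can write $T-\lambda_1=4+r+2\nu$, where $0\le r<2$ and $\nu$ is an integer with $0\le\nu\le T-5$. Put
$$\eta=\min\{\lambda_2,(2-r)/4\},\qquad \mu=2-\eta,\qquad B=\lceil2/\lambda_2\rceil.$$
Define a $T$-periodic sequence $m^\circ$ as follows. On the columns $-2,-1,0,1,2$ it takes the values
$$(0,\ \mu,\ r+2\eta,\ \mu,\ 0). \tag{5}$$
It equals 2 on $\nu$ of the other columns and 0 on the rest. Its mean is $\bar m$, so there is a $T$-periodic sequence $P$ of mean zero with $\nabla P=m^\circ-\bar m$.

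For any finitely supported $W$, the sequences
$$m_t=\bar m+\nabla W_t,\qquad q_t=W_t+\dots+W_{t+T-1}$$
satisfy the equation in (3). We take $W_t=\alpha_tP_t+\beta_t$, where $(\alpha_t,\beta_t)$ is constant on each period $\{iT+1,\dots,iT+T\}$. From one period to the next, this pair moves in steps of length at most $\varepsilon$ along the path
$$(0,0)\to(0,\tfrac{\lambda_2}T)\to(0,0)\to(1,0)\to(1,-\tfrac{\lambda_2}T)\to(1,0)\to(0,0).$$
It visits every vertex, and it rests at $(1,-\lambda_2/T)$ for as long as we wish.

A small constant $\varepsilon$ gives the bounds in (3). Indeed,
$$m_t=(1-\alpha_t)\bar m+\alpha_tm^\circ_t+P_{t-1}\nabla\alpha_t+\nabla\beta_t.$$
The first two terms sum to a number in $[0,2]$. The last two are $O(\varepsilon)$ and occur only in column 1. In that column the first two sum to a number between $\bar m>0$ and $\mu<2$.

Next consider the window that defines $q_t$. If $\alpha$ is constant on it, then $q_t$ is a sum of $T$ values of $\beta$, so $|q_t|\le\lambda_2$. Otherwise $\beta=0$ on the window and $|q_t|\le\varepsilon\sum_{s=1}^T|P_s|\le\lambda_2$.

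This certificate has a time $t^+$ with $q_{t^+}=\lambda_2$. Later it has a *plateau*, of any desired length, on which $m=m^\circ$ and $q=-\lambda_2$. The rest of its support has length at most $C$.

### 3.4 Amplification by Linear Extrapolation

A *pulse* with span $[s,s']$ and weight $\omega$ adds $\omega$ to $q_t$ for $s<t<s'$. This raises $\Delta q$ by $\omega$ at $s$ and at $s'$, and lowers it by $\omega$ at $s+1$ and at $s'-1$. We restore the equation in (3) by adding these amounts to all subsequent edges of the same columns. So a pulse moves mass $\omega$ from column $s+1$ to column $s$, and from column $s'-1$ to column $s'$.

We use four kinds of pulses, each placed at an origin $o\in T\mathbb Z$.

| Pulse | Span | Weight | Effect on the columns $-2,\dots,2$ |
|---|---|---|---|
| Close | $[o-1,o+1]$ | $\eta$ | turns (5) into $(0,2,r,2,0)$ |
| Open | $[o,o+T]$ | $\eta$ | undoes Close |
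| Inner | $[o-2,o+2]$ | $\mu/B$ | $B$ of them turn (5) into $(\mu,0,r+2\eta,0,\mu)$ |
| Outer | $[o+1,o+T-1]$ | $\mu/B$ | undoes one Inner |

A *round* consists of $B$ Inner pulses followed by $B$ Outer pulses. We apply the sequence
$$\text{Close, Open, round }1,\ \dots,\ \text{round }n,\ \text{Close, Open}.$$
Consecutive origins are $2T$ apart. The plateau contains all the spans, with a margin of $2T$ on each side.

The spans are disjoint. Each meets a column at most once, except that Open meets column 0 twice. Hence the mass of a plateau edge is the mass of its column after some number of complete pulses. The one exception is the edge $(o,o+T)$ of an Open pulse, which has mass $r+\eta$ and is tied.

All masses therefore stay in $[0,2]$, and they end as they began. All weights are at most $\lambda_2$, so $-\lambda_2<q_t\le0$ in the interior of each span. The result is again a certificate.

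Call a maximal chain of tied edges a *strand*. Between the first Open and the second Close, the strands outside column 0 are the following.

- For $0\le i\le n$ there are strands $U_i^\pm$ in columns $\pm1$. They start at the first Outer pulse of round $i$, or at the first Open if $i=0$. They end at the last Inner pulse of round $i+1$, or at the second Close if $i=n$.
- For $1\le i\le n$ there are strands $V_i^\pm$ in columns $\pm2$. They run from the first Inner pulse to the last Outer pulse of round $i$.

Let $t^*$ be the origin of the second Close, and put $\ell(\xi)=\xi_{t^*+1}-\xi_{t^*-1}$.

**The growing perturbation.** Put $\sigma_i=\gamma^{i-n}$. Define $\psi$ to be $\pm\sigma_i$ at the times of $U_i^\pm$ and $\pm2\sigma_{i-1}$ at the times of $V_i^\pm$. On each Outer span of round $i$, put
$$\psi_{o+j}=2\sigma_{i-1}\,\frac{T-2j}{T-4},\qquad 1\le j\le T-1.$$
At $j=1,2,T-2,T-1$ this formula gives $\sigma_i,\ 2\sigma_{i-1},\ -2\sigma_{i-1},\ -\sigma_i$, in agreement with the strands. At all other times put $\psi=0$.

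Let $o$ be the origin of the first Open. Let $h$ equal $-\sigma_0$ at $o+1$, equal $\sigma_0$ at $o+T-1$, and vanish elsewhere. Put $v=\psi+h$.

Then $v$ is affine on every span. It vanishes on both Open spans and on the first Close span. On an Inner span of round $i$ we have $v_{o+j}=j\sigma_{i-1}$, and on the second Close span $v_{t^*+j}=j$. Consequently
$$\nabla_T\psi_t=0\text{ on tied edges},\qquad \Delta v_t=0\text{ unless }q_t=-\lambda_2,\qquad \ell(v)=2,\qquad \|v\|_1\le C. \tag{6}$$
The last bound holds because each round has bounded length and $\sum_i\sigma_i\le2$.

**The cost of deviating.** Let $D(\xi)$ be the sum of $|\nabla_T\xi_t|$ over the tied edges of the plateau, plus the sum of $|\Delta\xi_t|$ over the interiors of the spans. We claim that every $\xi$ satisfies
$$|\ell(\xi)|\le T\gamma^nD(\xi). \tag{7}$$

On a span $[s,s']$, any two increments of $\xi$ differ by at most $Z=\sum_{s<t<s'}|\Delta\xi_t|$. On the first Open span the mean increment is $\nabla_T\xi_{o+T}/T$, so
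$$|\xi_{o+T-1}-\xi_{o+1}|\le|\nabla_T\xi_{o+T}|+TZ.$$
On an Inner or Outer span, comparing the two end increments with the mean of the others gives
$$|\xi_{s'}-\xi_s|\le\frac{s'-s}{s'-s-2}\,|\xi_{s'-1}-\xi_{s+1}|+2Z.$$
The factor is 2 for Inner and $(T-2)/(T-4)$ for Outer. Their product is $\gamma$.

Now follow the difference between the values of $\xi$ on the two strands of each pair
$$U_0^\pm,\ V_1^\pm,\ U_1^\pm,\ \dots,\ V_n^\pm,\ U_n^\pm.$$
We switch to the next pair at the span where it starts. Moving along an edge $t$ changes the difference by at most $|\nabla_T\xi_t|$. Each term of $D(\xi)$ is used at most once. It enters with a coefficient of at most $T$, and the later factors multiply it by at most $\gamma^n$. This proves (7).

### 3.5 Assembly of the Series

*Proof of Proposition 3.1.* Put
$$\kappa_t=|\Delta v_t|,\qquad E_t=|\nabla_T\psi_t|,\qquad e_t=(m_t-1)E_t.$$
Let $\phi$ vanish up to time $t^+$, with $\Delta\phi_{t^+}=\sum_t\kappa_t$ and $\Delta\phi_t=-\kappa_t$ at all other times.

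By (6), both $\phi$ and $\phi+v$ satisfy condition 2 of Lemma 3.2. Their slopes jump from 0 to $\sum_t\kappa_t\le C$ at $t^+$ and then decrease monotonically to 0. Also by (6), both $e$ and $e+\nabla_T\psi$ satisfy condition 1.

The supports of $m-\bar m$, $q$, $v$, $h$, $\nabla_Th$, $e$ and $\nabla\phi$ lie in an interval of length at most $Cn$, which we call a block. Place $K$ disjoint translates of the block in $[T+1,N-T]$, and mark the objects of the $j$th translate by a superscript $j$. Together the translates form one certificate. Let $t_j$ be the $j$th translate of $t^*$, and define
$$\tau^S=\sum_j\phi^j+\sum_{j\in S}v^j,\qquad \nabla_Ty^\emptyset=\nabla_T\tau^\emptyset-\sum_je^j,\qquad y^S=y^\emptyset+\sum_{j\in S}h^j,$$
with $y^\emptyset_t=0$ for $t\le T$.

In block $j$, the residual of $\tau^S$ for the series $y^S$ is $e^j+\nabla_T\psi^j$ if $j\in S$, and $e^j$ otherwise. Outside the blocks it is zero. So Lemma 3.2 shows that $\tau^S$ is a minimizer.

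Parts (a), (b) and (d) follow from the definitions and (6). The weights that (4) gives to the terms of $D$ are positive and belong to a finite set that does not depend on $n$. Applying (7) in each block therefore gives (c).

For the integer version, round every $\kappa_t$ and $E_t$ up to an integer. This preserves their zeros and all the sign conditions, and it leaves $\sum_t\kappa_t\le Cn$. ∎

**Theorem 3.3.** *Assume (2) and $N\ge C$. There are normalized series $y,y'$ that differ in two observations, by at most $2^{-cN}$ each, such that*
$$\|\tau-\tau'\|_\infty\ge c$$
*for every minimizer $\tau$ for $y$ and every minimizer $\tau'$ for $y'$. Conversely, for any two series $y,y'$, every minimizer for $y$ is within $\ell_\infty$ distance $2^{CN}\|y-y'\|_\infty$ of a minimizer for $y'$.*

*Proof.* Take $K=1$ and $n=\lfloor N/C_0\rfloor$ in Proposition 3.1, and divide both series by $C_0$. By (c), $\ell_1$ is constant on each set of minimizers. By (b), its two values differ by $2/C_0$.

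For the converse we use [17, Theorem 10.5]. Consider a linear program in inequality form with $d$ variables, in which the inverses of all nonsingular submatrices have entries of absolute value at most $\Gamma$. If the right-hand side changes by $\delta$ in $\ell_\infty$ and both optima are finite, then each old optimal solution is within $d\Gamma\delta$ of a new one.

The epigraph form of (1) has at most $4N$ variables, and its rows are integer vectors of Euclidean norm at most $\sqrt7$. Cramer's rule and Hadamard's inequality give $\Gamma\le7^{2N}$. ∎

The two observations can be changed one at a time. Hence, however ties are broken, there is a series on which changing a single observation by at most $2^{-cN}$ moves the selected trend by at least $c/2$.

## 4 OPTIMIZATION LOWER BOUNDS

### 4.1 Solver Details

In terms of $x=\nabla\tau$, the objective (1) is $\|Ax-b\|_1$ with $A=[M;\lambda_1I;\lambda_2D_1]$ and $b=(g,0,0)$. Here $M$ forms moving sums of length $T$ and $D_1$ forms first differences. The matrix $A$ has fewer than $3N$ rows.

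Fix a preconditioner $G\succeq A^{\mathsf T}A$ and put $H=G-A^{\mathsf T}A$. We write $\|x\|_G^2=x^{\mathsf T}Gx$, and similarly for $H$. A *state* is a triple $(x,z,u)$. With step size $\rho$ and $w=u/\rho$, one step of [19, Algorithm 1] is
$$Gx^+=Hx+A^{\mathsf T}(z-w),\qquad s=Ax^++w,\qquad w^+=\operatorname{clip}_{1/\rho}(s-b),\qquad z^+=s-w^+, \tag{8}$$
where $\operatorname{clip}_\theta$ projects each coordinate onto $[-\theta,\theta]$. The choice $G=A^{\mathsf T}A$ gives exact ADMM, and a multiple of the identity gives PDHG. Fast RobustSTL uses a circulant $G$ with $\|G\|\le T^2+\lambda_1^2+4\lambda_2^2$.

Suppose that we start from $(x_0,Ax_0,0)$ with constant $\rho$. By [19, Proposition A.1 and the proof of Theorem 4.1], the average of the first $k$ iterates satisfies
$$\operatorname{gap}\le\frac1k\left(\frac{3N}{2\rho}+\frac\rho2\|x_0-x^*\|_G^2\right) \tag{9}$$
for every minimizer $x^*$. For normalized series, $x_0=0$, $\rho=1$ and the circulant $G$, this is at most $CN/k$.

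We allow more general methods. A *scheme* fixes $G$, starts from one state, and produces new states by three operations:

- a step (8) from any earlier state;
- a convex combination of earlier states;
- a *reset* $(x,z,u)\mapsto(x,Ax,0)$ of an earlier state.

It outputs the $x$-component of one of its states. Averaging, anchoring and restarting from an average are all of this form.

If the scheme takes $k$ steps with step sizes $\rho_1,\dots,\rho_k$, put
$$\Theta=\prod_{j<k}\max(1,\rho_j/\rho_{j+1}).$$
Thus $\Theta=1$ for constant or nondecreasing step sizes. A scheme is *oblivious* if its initial state and all its choices are independent of the data. They may depend on $N,T,\lambda_1,\lambda_2$ and $k$.

**Lemma 4.1.** *Run a $k$-step scheme on inputs $g$ and $g'$, with the same initial state and the same choices. The outputs satisfy*
$$c\|x-x'\|_2\le\|x-x'\|_G\le2k\Theta\|g-g'\|_2.$$
*If the runs start from the zero state and use two constant step sizes $\rho$ and $\rho'$, the upper bound becomes $2k\big(\|g-g'\|_2+\sqrt{3N}\,|1/\rho-1/\rho'|\big)$.*

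### 4.2 Complexity Analysis

A *solver* is any map from $g$ to a slope vector $x$. It is *$L$-Lipschitz* if it is so in the Euclidean norms. For $L\ge2$, we say that an output trend $\hat\tau$ *fails at level $L$* on $y$ if
$$\operatorname{gap}_y(\hat\tau)\ge\frac{cN}{L\log L},\qquad \frac1N\operatorname{dist}_1(\hat\tau,y)\ge\frac c{\log L},\qquad \operatorname{dist}_\infty(\hat\tau,y)\ge c. \tag{10}$$

**Theorem 4.2.** *Assume (2) and $2\le L\le2^{cN}$. For every family of at most $2^{cN/\log L}$ solvers that are $L$-Lipschitz, there is one normalized series on which all of them fail at level $L$.*

**Theorem 4.3.** *Assume (2).*

*(i) Every oblivious scheme with $k$ steps and $2\le k\Theta\le2^{cN}$ fails at level $k\Theta$ on some normalized series.*

*(ii) Fix $G$, and let $k\ge2$ and $R\ge0$ satisfy $(R+1)\log^2k\le cN$. There is one normalized series with the following property. Run GADMM from the zero state for at most $k$ steps, with any constant $\rho>0$ and with at most $R$ restarts from the running average state, at any times. Then both the last iterate and the running average fail at level $k$.*

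*(iii) For $N\ge C$ there are an integer series $y$ with $\|g\|_\infty\le CN$ and an initial state whose trend is within $\ell_1$ distance $C$ of a minimizer, with the following property. Every scheme without resets that starts from this state has $\operatorname{dist}_\infty(\hat\tau,y)\ge1/2$ as long as $k\Theta\le2^{cN}$. This holds even if $G$ and all other choices depend on the data.*

For nondecreasing step sizes, part (i) matches the upper bound $CN/k$ up to the factor $\log k$. In part (ii) the series is chosen before the step size. It therefore also covers the step size in [19, Theorem 4.1], which depends on the solution.

Without the second-difference penalty, the same class of schemes is exponentially faster.

**Theorem 4.4.** *Let $\lambda_2=0$, let $\lambda_1>0$ be rational, and let $0<\epsilon\le1$. There is an oblivious scheme with the circulant $G$ and nondecreasing step sizes that, for every series with $\|g\|_\infty\le1$, attains $\operatorname{gap}\le\epsilon$ and $\operatorname{dist}_\infty\le C\epsilon$ in at most $CN\log(2N/\epsilon)$ steps.*

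The Appendix contains the proofs of these four statements.

## 5 DISCUSSION

Assumption (2) covers almost all weights for which the estimator is useful. If $\lambda_1\ge T$, then $\|Mx\|_1\le\lambda_1\|x\|_1$, and a constant trend is optimal for every series. We do not treat the remaining range $T-4<\lambda_1<T$, periods $T\le4$, or the seasonal separation problem [19, Eq. (17)].

The results concern the worst case, so they are consistent with the small iteration counts that [19] reports on real data. Our constants depend on the period and the weights. Each round of amplification takes $4B$ periods, so the hard series contain many seasonal cycles.

The lower bounds do not say that the problem is computationally hard. For fixed $T$ it is a linear program of bounded treewidth, a class for which interior-point methods reach high accuracy in nearly linear time [8]. Theorem 4.2 says that any highly accurate solver must be correspondingly sensitive to its input. In particular, a preset step-size schedule can escape Theorem 4.3 only through a large total decrease $\Theta$.

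## 6 CONCLUSIONS

Under assumption (2), the trend of Fast RobustSTL has worst-case sensitivity $2^{\Theta(N)}$. This makes the $O(N/k)$ guarantee for GADMM tight up to a factor $\log k$ for exponentially many iterations, among oblivious schemes with any fixed preconditioner and nondecreasing step sizes. For rational $\lambda_1>0$, removing the second-difference penalty restores fast linear convergence. It remains open whether the factor $\log k$ can be removed, and how the exponent depends on the period.

## A APPENDIX

### A.1 Proof of Lemma 4.1

Each index $t$ lies in a window $I$ of $T$ consecutive indices of $x$, and
$$|x_t|\le\frac1T\Big|\sum_{i\in I}x_i\Big|+\sum_{i,i+1\in I}|x_{i+1}-x_i|.$$
Each row of $A$ is used here for at most $2T$ values of $t$. Since $\lambda_2>0$, Cauchy–Schwarz gives $\|x\|_2\le C\|Ax\|_2\le C\|x\|_G$. This proves the first inequality.

For the second, let a tilde denote the difference between the two runs. Put $\delta=\|g-g'\|_2$. For a pair of corresponding states, with $w$ computed from the current step size, define
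$$Q_1^2=\|\tilde x\|_H^2+\|\tilde z\|_2^2+\|\tilde w\|_2^2,\qquad Q_2^2=\|\tilde x\|_H^2+\|\tilde z-\tilde w\|_2^2,\qquad Q_3=\|\tilde x\|_G.$$
Let $Q=\max(Q_1,Q_2,Q_3)$. Initially $Q=0$.

*Steps.* Put $a=A\tilde x^+$. Pairing the first equation of (8) with $\tilde x^+$ gives
$$\|\tilde x^+\|_H^2+\|a\|_2^2=\langle H\tilde x,\tilde x^+\rangle+\langle\tilde z-\tilde w,a\rangle.$$
Cauchy–Schwarz gives $Q_3^+\le Q_2$. Since $\tilde s=a+\tilde w$, expanding the squares also gives
$$\|\tilde x^+\|_H^2+\|\tilde s\|_2^2=Q_1^2-\|\tilde x^+-\tilde x\|_H^2-\|a-\tilde z\|_2^2\le Q_1^2.$$

Clipping is nondecreasing and 1-Lipschitz in each coordinate. Hence $\tilde w^+=J\tilde s+\zeta$, where $J$ is diagonal with entries in $[0,1]$ and $\|\zeta\|_2\le\delta$. Also $\tilde z^+=(I-J)\tilde s-\zeta$. We have
$$\|(I-J)\tilde s\|_2^2+\|J\tilde s\|_2^2\le\|\tilde s\|_2^2,\qquad \|(I-2J)\tilde s\|_2\le\|\tilde s\|_2.$$
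Therefore $Q_1^+\le Q_1+\sqrt2\,\delta$ and $Q_2^+\le Q_1+2\delta$. A step increases $Q$ by at most $2\delta$.

*Convex combinations and resets.* Since $Q$ is a seminorm, a convex combination does not exceed the largest earlier value. After a reset, all three quantities equal the old $Q_3$.

*Changes of step size.* Passing from $\rho_j$ to $\rho_{j+1}$ multiplies every stored $\tilde w$ by $\theta=\rho_j/\rho_{j+1}$. If $\theta\le1$, then $Q_1$ does not increase, and the new $Q_2$ is at most $\theta Q_2+(1-\theta)Q_1$. If $\theta>1$, the new values are at most $\theta Q_1$ and $Q_2+(\theta-1)Q_1$. So $Q$ grows by a factor of at most $\max(1,\theta)$.

By induction, every state has $Q\le2k\Theta\delta$.

For two constant step sizes, compare the triples $(x,z,w)$, each run using its own step size. Only the clipping threshold differs. The same proof applies with $\delta$ increased by $\sqrt{3N}\,|1/\rho-1/\rho'|$. ∎

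### A.2 Proof of Theorem 4.2

Let $n$ be the least integer with $\gamma^n\ge32L$. Then $\gamma^n\le192L$ and $n\le7\log L$. Put $K=\lfloor N/(C_0n)\rfloor$. If $c$ is small, then $K\ge1$, and hence $K\ge N/(14C_0\log L)$.

We use the normalized series $y^S/C_0$ from Proposition 3.1. Rescaling the input and output of a solver by the same factor preserves its Lipschitz constant, and (1) is homogeneous. So we may work with $y^S$ and divide the resulting bounds by $C_0$.

Fix one solver, and let $\hat\tau^S$ be its output on $y^S$. By (a), the inputs for $y^S$ and $y^\emptyset$ are at Euclidean distance at most $2\sqrt{2K}\gamma^{-n}$. The functionals $\ell_j$ are sums of disjoint pairs of coordinates of $x$. Hence
$$\sum_j|\ell_j(\hat\tau^S-\hat\tau^\emptyset)|\le\sqrt{2K}\cdot L\cdot2\sqrt{2K}\gamma^{-n}\le K/8. \tag{11}$$

Choose $S$ uniformly at random. By (b), the events $|\ell_j(\hat\tau^\emptyset-\tau^S)|\ge1$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, at least $K/4$ of them occur, except with probability at most $e^{-K/8}$. Together with (11), this gives
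$$\sum_j|\ell_j(\hat\tau^S-\tau^S)|\ge K/8. \tag{12}$$
For small $c$ the family has fewer than $e^{K/8}$ members. So one set $S$ satisfies (12) for all of them.

By (c), each gap is then at least $c_0\gamma^{-n}K/8$. Part (c) also shows that (12) remains true when $\tau^S$ is replaced by any other minimizer. Thus $\operatorname{dist}_1\ge K/8$ and $\operatorname{dist}_\infty\ge1/16$. These are the three bounds in (10). ∎

### A.3 Proof of Theorem 4.3

(i) By Lemma 4.1, an oblivious scheme is a $Ck\Theta$-Lipschitz solver. Apply Theorem 4.2 to this one solver.

(ii) We reduce to a finite family of oblivious schemes. Let $\|g\|_\infty\le1$. The run on zero data stays at the zero state, so the bound on $Q$ in Section A.1 shows that every state has $\|w\|_2\le2k\sqrt N$.

If $1/\rho>2k\sqrt N$, clipping therefore never occurs, and all such step sizes give the same output. So we may assume $1/\rho\le3k\sqrt N$.

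Round $1/\rho$ up to a multiple of $(kN)^{-4}$. By Lemma 4.1 the output changes by at most $2k\sqrt{3N}(kN)^{-4}$ in the $G$-norm. Hence the gap changes by at most $6(kN)^{-3}$, and each distance changes by at most $Ck^{-3}N^{-2}$. The hypothesis forces $N\ge1/c$, so these changes are absorbed into the constants of (10).

There are at most $4(kN)^5$ rounded step sizes. There are at most $2(k+1)^{R+1}$ choices of restart times, stopping time and type of output. Each combination is a $Ck$-Lipschitz solver. The logarithm of their number, multiplied by $\log(Ck)$, is at most
$$C\big((R+1)\log^2k+\log N\log k\big)\le C(c+\sqrt c)N.$$
For small $c$, Theorem 4.2 applies to this family.

(iii) Use the integer version of Proposition 3.1 with $K=1$ and $n=\lfloor N/C_0\rfloor$. Let $y=y^\emptyset$, $y'=y^{\{1\}}$ and $\tau'=\tau^{\{1\}}$.

Put $x'=\nabla\tau'$. Since $x'$ is optimal for $y'$, there is a subgradient $u'$ of $\|\cdot-b'\|_1$ at $Ax'$ with $A^{\mathsf T}u'=0$. Take $(x',Ax',u')$ as the initial state. By (b), its trend is within $\ell_1$ distance $C_0$ of a minimizer for $y$.

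Run any scheme without resets on $y$, and replay its choices on $y'$. The replay never leaves the initial state, because that state is a fixed point of (8) for every $G$ and $\rho$. Lemma 4.1 gives
$$|\ell_1(\hat\tau-\tau')|\le Ck\Theta\gamma^{-n}\le1.$$
By (b) and (c), every minimizer $\tau^*$ for $y$ has $\ell_1(\tau'-\tau^*)=2$. Hence $|\ell_1(\hat\tau-\tau^*)|\ge1$, and so $\|\hat\tau-\tau^*\|_\infty\ge1/2$. ∎

### A.4 Proof of Theorem 4.4

Let $d$ be the denominator of $\lambda_1$. We first show that
$$\operatorname{dist}_\infty(\tau,y)\le2d\operatorname{gap}_y(\tau). \tag{13}$$

Let $\sigma$ minimize $F_y(\sigma)+\|\sigma-\tau\|_\infty/(2d)$. Suppose that $\sigma$ does not minimize $F_y$. Then some directional derivative $F_y'(\sigma;\xi)$ is negative.

Since $\lambda_2=0$, this derivative is a sum of terms $|\xi_s-\xi_t|$ and $\pm(\xi_s-\xi_t)$, each with weight 1 or $\lambda_1$. Therefore
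$$F_y'(\sigma;\xi)=\int_{\mathbb R}F_y'(\sigma;\mathbf 1_{\{\xi>\theta\}})\,d\theta.$$
So the derivative is negative in the direction of some indicator vector. That derivative is a multiple of $1/d$, and hence at most $-1/d$. A small step in this direction contradicts the choice of $\sigma$.

Thus $\sigma$ minimizes $F_y$. Comparing the penalized objective at $\sigma$ and at $\tau$ gives (13).

Start from $x=0$, whose gap is at most $N$. Suppose that the current gap is at most $N2^{-j}$. By (13), some minimizer is within $G$-distance
$$R_j=4d\sqrt{N\|G\|}\cdot N2^{-j}.$$
Reset, take $k_0=\lceil14dN\sqrt{\|G\|}\rceil$ steps with $\rho=\sqrt{3N}/R_j$, and average. By (9), the new gap is at most
$$\sqrt{3N}\,R_j/k_0\le N2^{-j-1}.$$
The step sizes increase with $j$ and do not depend on the data. After $\lceil\log(N/\epsilon)\rceil$ such stages the gap is at most $\epsilon$, and (13) bounds the distance. ∎
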